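# Sparse PCA: Independent Perturbations and the Price of Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sparse PCA in the spiked covariance model when every entry of the data may be moved by at most $\rho$. d'Orsi, Kothari, Novikov and Steurer gave evidence that tolerating such perturbations costs efficient algorithms a polynomial factor in signal strength. Their adversary coordinates its changes across all samples. We ask how much of this price remains if the perturbed samples are still i.i.d., while the perturbation of each sample may depend arbitrarily on its signal and its noise.

For $n$ samples in dimension $d$ and a nearly flat $k$-sparse spike, with $k\ge\sqrt d$ and $n\le d\le kn$, we locate the threshold at
$$\max\Big\{\sqrt{d/n},\ \ k/n,\ \ k\rho^2,\ \ (k\rho^2)^{1/3}(d^{3/4}/n)^{2/3}\Big\},$$
up to an arbitrarily small power of $d$. Above it we give a polynomial-time algorithm. Below it, either recovery is impossible or detection is hard for low-degree polynomials.

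In particular, the price of robustness disappears whenever $d\le n^2$. There our algorithm matches the best guarantees for unperturbed data, in a range where efficient sparse eigenvalue certificates are believed not to exist. For $d\gg n^2$, a price can persist even with independent samples.

## 1 Introduction

In *sparse principal component analysis* we observe $n$ samples from $N(0,I_d+\beta vv^\top)$ and want to estimate the $k$-sparse unit vector $v$. With the samples as rows, the input is $\sqrt\beta\,uv^\top+W$ for a Gaussian vector $u$ and a Gaussian matrix $W$. In this discussion we take $n\le d$ and $\beta\ge1$, and we ignore logarithmic factors.

Exhaustive search succeeds for $\beta\gtrsim k/n$. In polynomial time, diagonal thresholding succeeds for $\beta\gtrsim k/\sqrt n$ [JL09], and SVD with thresholding succeeds for $\beta\gtrsim\sqrt{d/n}+k/n$. The second guarantee is the better one when $k\ge\sqrt d$.

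**Adversarial perturbations.** d'Orsi, Kothari, Novikov and Steurer [dKNS20] let an adversary add any matrix $E$ with entries bounded by $\rho$. The adversary can erase the signal if $\beta\lesssim k\rho^2$. Above this level, exhaustive search keeps its guarantee, and the basic SDP matches diagonal thresholding. (See [Nov23] for refinements.)

The SVD guarantee is lost. The resilient algorithms of [dKNS20] certify bounds on the sparse eigenvalues of $W$. They need $\beta\gtrsim\min\{d/n,k/\sqrt n\}$, or $\beta\gtrsim\frac kn(\frac dk)^{1/t}$ when $d\gtrsim n^t$. The stronger certificates of Diakonikolas, Hopkins, Pensia and Tiegel [DHPT24] essentially reach $k^{1/2}d^{1/4}/n^{1/2}$ for $d\le n^2$. Low-degree lower bounds [dKNS20, MW21] indicate that a polynomial loss is unavoidable. This loss is the *price of robustness*.

**Independent samples.** The hard instances of [dKNS20] shrink the noise in the direction $u\in\mathbb R^n$. This operation couples all the samples. Yet the usual reasons for wanting robustness, such as rounding, per-record preprocessing, or a population that is only approximately Gaussian [Hub81], leave the samples independent. We therefore ask:

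> *Is there a price of robustness when the perturbed samples are still independent and identically distributed?*

Adversaries that choose a distribution rather than a data set are often called oblivious [BLMT22]. They are equivalent to adaptive adversaries up to polynomial factors in the sample size [BV24], and the two are statistically separated for mean testing [CHLLN23]. Neither result addresses our question. The price is itself a polynomial factor, and here the two adversaries have the same statistical threshold.

### 1.1 Results

Throughout, $\eta\in(0,1)$ is an arbitrary constant, $d\to\infty$, and $d^\eta\le n\le d$.

**Problem 1.1 (Sparse PCA with independent perturbations).** We are given $k,\beta,\rho$ and $n$ independent copies of
$$y=\sqrt\beta\,u\,v+w+e\in\mathbb R^d,\qquad\text{where}$$

- $v$ is $k$-sparse, $\frac12\le\|v\|\le2$, and $\|v\|_\infty\le(\log d)/\sqrt k$;
- $u\sim N(0,1)$ and $w\sim N(0,I_d)$ are independent;
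- $\|e\|_\infty\le\rho$, and the joint law of $(u,w,e)$ is otherwise arbitrary and unknown.

The goal is a unit vector $\hat v$ with $\langle\hat v,v\rangle^2\ge(1-o(1))\|v\|^2$.

Thus the adversary knows $v$ and sees the sample it is perturbing. Define
$$\beta^*=\max\Big\{\sqrt{\tfrac dn},\ \ \tfrac kn,\ \ k\rho^2,\ \ (k\rho^2)^{1/3}\Big(\tfrac{d^{3/4}}n\Big)^{2/3}\Big\}.$$

**Theorem 1.2 (Algorithm for Independent Perturbations).** *Suppose that $\beta\ge d^\eta\max\{\beta^*,\rho^2d/n\}$. Then Problem 1.1 can be solved with probability $1-o(1)$ in polynomial time. The exponent of the running time does not depend on $\eta$.*

If $d\le kn$, then $\rho^2d/n\le k\rho^2$, so the condition is just $\beta\ge d^\eta\beta^*$. The next theorem matches it. As in [dKNS20], let $\chi^2_{\le D}(\mathbb P\|\mathbb Q)$ be the supremum of $(\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f)^2/\mathrm{Var}_{\mathbb Q}f$ over polynomials $f$ of degree at most $D$.

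**Theorem 1.3 (Lower Bound for Independent Perturbations).** *Suppose that $k\ge\sqrt d$, $d\le kn$ and $\beta\le d^{-\eta}\beta^*$. Then one of the following holds.*

1. *No estimator achieves non-vanishing correlation on all instances of Problem 1.1.*
2. *There are distributions $\mathbb P,\mathbb Q$ with $\chi^2_{\le D}(\mathbb P\|\mathbb Q)=o(1)$ for $D\le d^{\eta/2}$. Up to total variation $o(1)$, $\mathbb P$ is a mixture of instances of Problem 1.1, and $\mathbb Q$ is a mixture of instances with no spike.*

**No price for $d\le n^2$.** If $d\le n^2$, then $d^{3/4}/n\le\sqrt{d/n}$, so the fourth term of $\beta^*$ is redundant. If also $k\ge\sqrt d$, then $d\le kn$. This gives the following.

**Corollary 1.4.** *If $d\le n^2$ and $k\ge\sqrt d$, then Problem 1.1 can be solved in polynomial time for $\beta\ge d^\eta\max\{\sqrt{d/n},\,k/n,\,k\rho^2\}$.*

This is the guarantee of SVD on unperturbed data, and it holds almost until the adversary can erase the signal.

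**Comparison with adaptive perturbations.** The following is a variant of lower bounds in [dKNS20, MW21]. We include its short proof to make the dependence on $\rho$ explicit.

**Proposition 1.5.** *Suppose that $k\ge\sqrt d$ and*
$$\beta\le d^{-\eta}\min\big\{d/n,\ \ \rho d/\sqrt n,\ \ k^{1/2}d^{1/4}/n^{1/2}\big\}.$$
*If the perturbation may depend on all samples, then the second conclusion of Theorem 1.3 holds with $\mathbb Q=N(0,1)^{n\times d}$.*

The table gives the signal strengths in two examples. In both, $\rho=n^{-1/2}$, the scale of the hard instances of [dKNS20].

| | $d=n^2,\ k=n^{3/2}$ | $d=n^3,\ k=n^2$ |
|---|---|---|
| Exhaustive search, either adversary | $n^{1/2}$ | $n$ |
| SVD with thresholding, no adversary | $n^{1/2}$ | $n$ |
| **Independent perturbations (tight)** | $n^{1/2}$ | $n^{7/6}$ |
| Adaptive lower bound, Proposition 1.5 | $n^{3/4}$ | $n^{5/4}$ |
| Previous resilient algorithms | $n^{3/4}$ | $n^{4/3}$ |

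In the first example, the whole gap between statistics and computation is due to adaptivity. In the second, independent perturbations already create a gap.

Our algorithm needs the bound on $\|v\|_\infty$, which the resilient algorithms of [dKNS20] do not. We also do not claim tightness for $d>kn$.

**Relation to clustering.** When $k\rho^2\approx\beta$, the fourth term of $\beta^*$ corresponds to the rate $K/N^{1/4}$ that Carpentier and Verzelen [CV26] found for clustering $N$ points into $K$ groups, with $N=d$ and $K=d/k$. They prove a low-degree lower bound and match it for orthogonal means. Our algorithm borrows two ideas from clustering: spectral projection [VW04] and the iterated tensor projections of Liu and Li [LL22]. In those works the means are independent of the noise. The main difficulty here is that $e$ is not.

### Outline and Notation

Section 2 describes the ideas and Section 3 collects tools. Sections 4 and 5 prove Theorem 1.2. Section 6 proves the lower bounds.

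For a matrix $F$, we write $F_j$ for its $j$-th column, $\|F\|$ for its spectral norm, and $\|F\|_{1\to2}=\max_j\|F_j\|$. The matrix $F\odot G$ has columns $F_j\otimes G_j$. The vector $s^{\circ t}$ is the entrywise $t$-th power of $s$.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $d^{-\omega(1)}$. We write $a\prec b$ if $a\le(\log d)^Cb$ w.o.p., where $C$ depends only on $\eta$. By Markov's inequality, such statements persist, w.o.p., after conditioning on part of the randomness.

## 2 Techniques

### 2.1 Independent perturbations cannot cancel the spike

Take two batches of samples $Y_1,Y_2$. In the product $Y_1Y_2^\top$, the same population appears on both sides. The perturbation may add large singular values, but it cannot remove the one caused by $v$.

Each perturbation has squared norm at most $\rho^2d$, so it can create only about $m=1+\rho^2d/\beta$ directions as strong as the signal. Projecting onto these compresses an $n\times d$ batch to an $O(m)\times d$ matrix, which we call a *view*.

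In a view, the signal columns are long and nearly parallel, and the perturbation columns are short. Tensoring the columns of several views widens the difference. Projecting back to $O(m)$ dimensions after each product keeps the noise under control. The first product has dimension about $m^2$, and its noise is the source of the fourth term of $\beta^*$.

### 2.2 Noise that the adversary has seen

The compressed noise is not Gaussian. For example, $e=\rho\,\mathrm{sign}\langle w,z\rangle\cdot(1,\dots,1)$ steers the projection towards a direction correlated with $Wz$. If $z$ is sparse, the view then contains a false sparse vector, whose entries can be much larger than those of the signal.

However, the compression depends on only $\tilde O(m)$ bits of each sample. A transport argument shows that the compressed noise is therefore Gaussian up to an error of small spectral norm.

Tensor products would amplify this error, since it may be concentrated on a few columns. So after each step we move to the nearest matrix, in spectral norm, whose columns are all short. This at most doubles the error and prevents its amplification in the next step.

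### 2.3 Lower bounds

We hide the signal among $m$ dense latent factors of equal strength. Second moments reveal the span of the factors but single out no direction within it. What remains is a planted vector problem in dimension $m$, whose first informative moment is the fourth.

## 3 Preliminaries

**Fact 3.1 (Matrix Bernstein [Tro12]).** *Let $G_i$ be independent centered random matrices of dimensions $d^{O(1)}$, with $\|G_i\|\le b$. Then*
$$\Big\|\sum_iG_i\Big\|^2\prec\Big\|\sum_i\mathbb EG_iG_i^\top\Big\|+\Big\|\sum_i\mathbb EG_i^\top G_i\Big\|+b^2.$$
*In particular, for independent vectors with $\|z_i\|^2\le b$ and $\Theta=\sum_i\mathbb Ez_iz_i^\top$,*
$$\Big\|\sum_iz_iz_i^\top-\Theta\Big\|\prec\sqrt{b\|\Theta\|}+b.$$

We also use this when the bounds on the summands hold only in the sense of $\prec$. In our applications all moments are $d^{O(1)}$, so truncation changes expectations by a negligible $d^{-\omega(1)}$.

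**Fact 3.2 (Chevet's inequality and hypercontractivity).** *For $W\sim N(0,1)^{n\times d}$ and a fixed matrix $B$, w.o.p. $\|WB\|\le\|B\|_{\mathrm F}+2\sqrt n\|B\|$. A vector-valued polynomial $f$ of constant degree in Gaussian variables satisfies $\|f\|^2\prec\mathbb E\|f\|^2$.*

**Fact 3.3 (Schur).** *Both $\|F\odot G\|$ and $\|G\odot F\|$ are at most $\|F\|_{1\to2}\|G\|$.*

Let $\mathrm{clean}_R(F)$ be a minimizer of $\|F'-F\|$ subject to $\|F'\|_{1\to2}\le R$. This is a semidefinite program, and inverse polynomial accuracy suffices for us. By the triangle inequality,
$$\|F^*\|_{1\to2}\le R\quad\Longrightarrow\quad\|\mathrm{clean}_R(F)-F^*\|\le2\|F-F^*\|.\tag{1}$$

The next lemma is a high-probability counterpart of Talagrand's transportation inequality [Tal96].

**Lemma 3.4.** *Let $w\sim N(0,I_d)$, and let $\zeta$ be a jointly distributed variable with at most $e^H$ values, where $H\ge1$. Then there is $w'\sim N(0,I_d)$, independent of $\zeta$, with $\|w-w'\|^2\prec H$.*

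*Proof.* Let $p=e^{-\log^2d}$, and let $\mathcal N$ be the Gaussian measure. The values of $\zeta$ with probability below $pe^{-H}$ have total probability at most $p$. For these values, draw $w'$ afresh.

For any other value, the conditional law $\nu$ of $w$ satisfies $\nu\le p^{-1}e^H\mathcal N$. So a closed set $F$ with $\nu(F)>p$ has $\mathcal N(F)\ge p^2e^{-H}$. By Gaussian concentration, its closed $t$-neighborhood $F^t$ has $\mathcal N(F^t)\ge1-p$ for $t=O(\sqrt H+\log d)$.

Hence $\nu(F)\le\mathcal N(F^t)+p$ for every closed $F$. By Strassen's theorem [Str65], this condition gives a coupling of $\nu$ and $\mathcal N$ whose distance exceeds $t$ with probability at most $p$. Draw $w'$ from this coupling. Then $w'$ is standard Gaussian given every value of $\zeta$. ∎

## 4 Compressing a Batch of Samples

Assume the hypothesis of Theorem 1.2. We may assume $\beta\le d^2$, since otherwise the $k$ largest entries of one sample recover $v$.

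Split the samples into $O(\eta^{-2})$ equal batches. In Sections 4 and 5, $n$ denotes the batch size. Put
$$\gamma=d^{-\eta},\qquad s=\sqrt k\,v,\qquad\sigma^2=\frac k{\beta n},\qquad\varepsilon^2=\frac{k\rho^2}\beta,\qquad m=1+\frac{\rho^2d}\beta=1+\frac{\varepsilon^2d}k.$$
The hypothesis gives
$$\sigma^2,\quad\varepsilon^2,\quad\frac1\beta,\quad\frac mn,\quad\frac d{\beta^2n}\ \prec\ \gamma,\tag{2}$$
$$\sigma^2n(1+\sigma^2m)\prec\gamma k,\qquad\sigma^4d(1+\sigma^2m)^2\prec\gamma k^2.\tag{3}$$
To check (3), use $\sigma^2n=k/\beta$, $\sigma^4nd=k^2d/(\beta^2n)$ and $m\le2d/k$. The remaining term is
$$\sigma^8d(m-1)^2=k^2\cdot\frac{k^2\rho^4d^3}{n^4\beta^6}\prec k^2(\beta^*/\beta)^6.$$

**Theorem 4.1 (Views).** *From two batches we can compute $O(\log d)$ maps, each of which turns a fresh batch into a view $Z\in\mathbb R^{q\times d}$, where $m\le q=O(m)$. W.o.p., for one of these maps there are a number $1\le r=O(m)$, a vector $\theta$ and a matrix $\bar M$, all fixed, such that $Z=M+N+J$ and:*

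1. *$1\prec\|\theta\|\le1$. On the support of $v$, $\|\bar M_j-s_j\theta\|^2\prec\gamma$. Off the support, $\|\bar M_j\|\le\varepsilon$.*
2. *$\|M-\bar M\|_{1\to2}^2\prec r/n$, and $\|M\|^2,\|\bar M\|^2\prec km/r$.*
3. *Conditionally on a random matrix $K$ with $K\preceq\sigma^2I$ and $\operatorname{tr}K\prec\sigma^2r$, the columns of $N$ are i.i.d. centered Gaussians with covariance $K$.*
4. *$\|J\|^2\prec\sigma^2n$ and $\|Z\|_{1\to2}^2\prec1+\sigma^2r$.*

*Different batches give independent tuples $(M,N,J,K)$. Within one tuple, $M$, $N$ and $J$ may be dependent.*

Let $c>0$ be a small absolute constant.

> **Algorithm 4.2 (Compression)**
>
> **Given:** Batches $Y_1,Y_2$ and a fresh batch $Y$.
>
> **Operation:**
> 1. Let $q=\lceil32m/c^2\rceil$. Let the rows of $Q$ be the top $q$ left singular vectors of $Y_1Y_2^\top$. Put $L=QY_1/\sqrt n$.
> 2. Put $H=YL^\top$ and $\hat S=H^\top H/n$.
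> 3. For each scale $\mu=2^ic\beta\le\beta m$ with $i\ge0$, put $r=\beta m/\mu$ and
> $$U=\frac\mu{\sqrt n}H(\hat S+\mu^2I)^{-1}.$$
> Output $Z=\mathrm{clean}_{R_0}(\sigma U^\top Y)$, where $R_0^2=(\log d)^{C_0}(1+\sigma^2r)$ for a large constant $C_0$.

Write $y=x+w$ with $x=\sqrt\beta uv+e$, and correspondingly $Y=X+W$. Then $\mathbb E\|x\|^2\le8\beta m$ and $\|x\|^2\prec\beta m$. Let $\Sigma=\mathbb Eyy^\top$. Whatever the dependence between $x$ and $w$,
$$\Sigma\preceq2I+2\,\mathbb Exx^\top,\qquad\mathbb Exx^\top\preceq2I+2\Sigma.\tag{4}$$
Let $\Pi_\mu$ project onto the eigenvectors of $\Sigma$ with eigenvalue at least $\mu$. In this section, $C$ denotes absolute constants that do not depend on $c$.

**Lemma 4.3.** *Let $\mu\ge c^2\beta$ and $\Pi=\Pi_\mu$. Then $\operatorname{rank}\Pi\le32\beta m/\mu$. For independent batches $Y,Y'$, w.o.p.*
$$\tfrac n2\Sigma\Pi\preceq\Pi Y^\top Y\Pi\preceq2n\Sigma\Pi,\tag{5}$$
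$$\|X\Pi^\perp\|\le C\sqrt{n\mu},\qquad\|Y\Pi^\perp\Sigma^{1/2}\|\le C\sqrt n\,\mu,\qquad\|Y\Pi^\perp Y'^\top\|\le Cn\mu.\tag{6}$$

*Proof.* The rank bound follows from (4) and $\mu\ge4$. Consequently $\|\Pi y\|^2\prec\beta m$ and $\|\Sigma^{-1/2}\Pi y\|^2\prec m\prec\gamma n$. Fact 3.1 gives (5).

By (4), the second moment matrix of $\Pi^\perp x$ has norm at most $4\mu$. Also $\|x\|^2\prec\gamma n\mu$. So Fact 3.1 gives the first bound in (6).

For the other two, split each batch into its two parts and apply Fact 3.2, using $\|W'\|\le3\sqrt d$:
$$\|Y\Pi^\perp\Sigma^{1/2}\|\le\sqrt{\operatorname{tr}\Sigma}+2\sqrt{n\mu}+C\sqrt n\mu,\qquad\|Y\Pi^\perp Y'^\top\|\le C(\sqrt{dn}+n\sqrt\mu+n\mu).$$
By (2), both $d$ and $\operatorname{tr}\Sigma\le2d+16\beta m$ are $o(n\mu^2)$. ∎

Next we show that $L$ retains all large eigendirections.

**Lemma 4.4.** *W.o.p., every $z$ in the range of $\Pi_{c\beta}$ satisfies $\frac14\|\Sigma^{1/2}z\|\le\|Lz\|\le2\|\Sigma^{1/2}z\|$.*

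*Proof.* Let $\Pi_0=\Pi_{c^2\beta}$ and $F=(I-Q^\top Q)Y_1\Pi_0$. By (6), $Y_1Y_2^\top$ is within $Cnc^2\beta$ of $Y_1\Pi_0Y_2^\top$, which has rank at most $q$. Hence $\|FY_2^\top\|\le2Cnc^2\beta$.

Applying (5) to $Y_2$ gives $\|F\Sigma^{1/2}\|\le C\sqrt nc^2\beta$. Since $\|\Sigma^{-1/2}z\|\le\|\Sigma^{1/2}z\|/(c\beta)$, we get $\|Fz\|\le Cc\sqrt n\|\Sigma^{1/2}z\|$. Now apply (5) to $Y_1$ and take $c$ small. ∎

*Proof of Theorem 4.1.* Condition on $Y_1,Y_2$. Put $h=Ly$ and $S=\mathbb Ehh^\top=L\Sigma L^\top$. The rows of $H$ are independent copies of $h$. Fix a scale $\mu$ and let $\Pi=\Pi_\mu$.

*Step 1: concentration of $\hat S$.* Let $\xi=(S+\mu^2I)^{-1/2}h$. Then $\mathbb E\xi\xi^\top\preceq I$ and
$$\|\xi\|\le\|\Sigma^{-1/2}\Pi y\|+\mu^{-1}\big(\|L\Pi^\perp w\|+\|L\Pi^\perp x\|\big).$$
The square of the first term is $\prec r$. Because $(x,w)$ is independent of $(Y_1,Y_2)$,
$$\|L\Pi^\perp w\|^2\prec\|L\|_{\mathrm F}^2\le\tfrac2n\big(q\|W_1\|^2+\|X_1\|_{\mathrm F}^2\big)\prec\tfrac{md}n+\beta m\prec\mu\beta m,$$
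$$\|L\Pi^\perp x\|^2\le\tfrac2n\big(\|W_1\Pi^\perp x\|^2+\|X_1\Pi^\perp\|^2\|x\|^2\big)\prec\mu\beta m.$$
Here $Y_1=X_1+W_1$. It follows that $\|\xi\|^2\prec r$, and Fact 3.1 gives
$$\big\|(S+\mu^2I)^{-1/2}(\hat S+\mu^2I)(S+\mu^2I)^{-1/2}-I\big\|\prec\sqrt{r/n}.\tag{7}$$
Since $U^\top U=\mu^2\hat S(\hat S+\mu^2I)^{-2}$, we have $\|U\|\le1$ and
$$\|U\|_{\mathrm F}^2\le\operatorname{tr}\big(\hat S(\hat S+\mu^2I)^{-1}\big)\le\tfrac2n\sum_i\|\xi_i\|^2\prec r.$$

*Step 2: the columns of $M$.* Put $M=\sigma U^\top X$. Let $f$ be a scalar function of $(u,w,e)$ with $|f|\prec1$ and $\mathbb Ef^2\prec1$. Define
$$\mathcal Lf=\mu(S+\mu^2I)^{-1}\mathbb E[hf]=\mu(S+\mu^2I)^{-1/2}\mathbb E[\xi f].$$
Then $\|\mathcal Lf\|^2\le\|\mathbb E[\xi f]\|^2\le\mathbb Ef^2$. By Fact 3.1, $\frac1n\sum_i\xi_if_i$ is at distance $\prec\sqrt{r/n}$ from its mean. Together with (7), this gives
$$\big\|n^{-1/2}U^\top(f_1,\dots,f_n)^\top-\mathcal Lf\big\|\prec\sqrt{r/n}.$$

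The column $M_j$ is the case $f=s_ju+\sqrt{k/\beta}\,e_j$. With $\theta=\mathcal Lu$, we have $\|\theta\|\le1$ and $\|\mathcal Lf-s_j\theta\|\le\varepsilon$. If $s_j=0$, then $\|M_j\|\le\varepsilon$ always, because $\|U\|\le1$.

*Step 3: the norm of $M$.* We have $\|U^\top H\|\le\sqrt n\mu$ and $Y\Pi L^\top=H-Y\Pi^\perp L^\top$. By Lemma 4.4 and (6),
$$\|U^\top Y\Pi\|\le\frac4{\sqrt\mu}\|U^\top Y\Pi L^\top\|\le C\sqrt{n\mu}.$$
Now $X=Y\Pi-W\Pi+X\Pi^\perp$ and $\|W\Pi\|\le3\sqrt n$. Therefore $\|M\|^2\le C\sigma^2n\mu=Ckm/r$.

Let $\bar M$ be any one realization of $M$ that satisfies the bounds of Steps 2 and 3. This proves items 1 and 2, except for the lower bound on $\|\theta\|$.

*Step 4: the noise.* Let $h^\circ$ be the point nearest to $h$ in the grid $d^{-10}\mathbb Z^q\cap[-d^{10},d^{10}]^q$. W.o.p. $h$ lies in this cube. Define $U^\circ$ as we defined $U$, using the rounded rows.

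The matrix $U$ is the image of $H/(\mu\sqrt n)$ under $B\mapsto B(B^\top B+I)^{-1}$. This map is $1$-Lipschitz, since it is a block of the resolvent at $\mathrm i$ of the symmetric dilation of $B$. So $\|U-U^\circ\|\le d^{-9}$ w.o.p.

Apply Lemma 3.4 independently to each sample, with $\zeta=h^\circ$. We obtain a Gaussian matrix $W'$ independent of $U^\circ$. The rows of $W-W'$ are independent, their squared norms are $\prec m$, and their second moment matrices are at most $4I$. By Fact 3.1, $\|W-W'\|^2\prec n$.

Put $N=\sigma U^{\circ\top}W'$ and $K=\sigma^2U^{\circ\top}U^\circ$. These satisfy item 3. Moreover,
$$\|\sigma U^\top Y-(M+N)\|^2\prec\sigma^2n,\qquad\|M+N\|_{1\to2}^2\prec1+\sigma^2r.$$
For $C_0$ large enough, (1) gives item 4 with $J=Z-M-N$.

*Step 5: a good scale.* Let $\tau=c\beta$, $\Pi=\Pi_\tau$ and $\bar v=v/\|v\|$. By Lemma 4.4, there is a vector $a$ with $\Pi L^\top a=\Pi\bar v$ and $\|a\|\le4/\sqrt\tau$. By (6),
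$$\langle a,h\rangle-\langle\bar v,y\rangle=\langle a,L\Pi^\perp y\rangle-\langle\bar v,\Pi^\perp y\rangle$$
has $L^2$ norm at most $C\sqrt\tau$. Also, $\langle\bar v,y\rangle$ is within $1+\varepsilon\sqrt\beta$ of $\sqrt\beta\|v\|u$ in $L^2$.

Let $g=\mathbb E[hu]$. For small $c$, we get $\langle a,g\rangle\ge\sqrt\beta/4$ and $a^\top(S+\tau^2I)a\le C\beta$. By Cauchy–Schwarz, $g^\top(S+\tau^2I)^{-1}g\ge1/C$.

Lemma 4.4 and (6) also give $\|S\|^{1/2}\le2\|\Sigma\|+C\tau\le C\beta m$. So for every eigenvalue $\lambda$ of $S$, some scale has $\mu^2=\Theta(\lambda+\tau^2)$. Writing $\theta_\mu$ for the vector $\theta$ at scale $\mu$,
$$\sum_\mu\|\theta_\mu\|^2=\sum_\mu\mu^2g^\top(S+\mu^2I)^{-2}g\ge\tfrac1C\,g^\top(S+\tau^2I)^{-1}g.$$
Hence $\|\theta_\mu\|^2=\Omega(1/\log d)$ for some scale. ∎

## 5 Recovery from Views

Let $T$ be the smallest odd integer with $T\ge2+1/\eta$. Let $R^2=(\log d)^{C_1}(1+\sigma^2m)$, where $C_1$ is large in terms of $\eta$.

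Given matrices $P_2,P_3,\dots\in\mathbb R^{q\times q^2}$ with orthonormal rows, and fresh views $Z^1,Z^2,\dots$, define
$$\Phi^1=Z^1,\qquad\Psi^t=\Phi^{t-1}\odot Z^t,\qquad\Phi^t=\mathrm{clean}_R(P_t\Psi^t)\qquad(t\ge2).$$
Superscripts on matrices are indices. Drawing one copy of $\Psi^t$ takes $t$ fresh batches and uses only $P_2,\dots,P_{t-1}$.

> **Algorithm 5.1 (Sparse PCA with Independent Perturbations)**
>
> **Given:** An instance of Problem 1.1.
>
> **Estimate:** The direction of $v$.
>
> **Operation:** Run steps 1–3 for each scale of Algorithm 4.2.
> 1. For $t=2,\dots,T$, draw two copies $\Psi,\Psi'$ of $\Psi^t$. Let the rows of $P_t$ be the top $q$ eigenvectors of $\Omega_t=\frac12(\Psi\Psi'^\top+\Psi'\Psi^\top)$.
> 2. Let $p$ be the top eigenvector of $\Omega_T$. Draw another copy $\Psi$ of $\Psi^T$.
> 3. Keep the $k$ entries of $\Psi^\top p$ of largest magnitude, take their real $T$-th roots, and normalize.
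> 4. Among the resulting vectors $z$, output one that maximizes $\|Yz\|$ on a fresh batch $Y$.

We analyze the scale given by Theorem 4.1. Fix $2\le t\le T$ and condition on the projections.

Define *ideal* matrices by omitting $J$ and the cleaning:
$$\Phi^1_*=M^1+N^1,\qquad\Psi_*^t=\Phi_*^{t-1}\odot(M^t+N^t),\qquad\Phi_*^t=P_t\Psi_*^t.$$
There is a fixed linear map $\mathcal T_t$ of norm at most one such that $\Psi_*^t=\mathcal T_t\big(\bigodot_{i\le t}(M^i+N^i)\big)$. Expanding the product gives
$$\Psi^t_*=A+\Delta,\qquad\Delta=\sum_{\emptyset\ne B\subseteq[t]}\Delta^B.$$
Here $\Delta^B$ uses $N^i$ for $i\in B$ and $M^i$ otherwise, and $A$ uses only the $M^i$. Let $\bar A=\mathcal T_t(\bar M\odot\dots\odot\bar M)$.

No term contains both $M^i$ and $N^i$ for the same $i$. For this reason, dependence within a view does no harm.

**Lemma 5.2.** *The following hold.*

1. *$\|\Phi^t_*\|_{1\to2}^2\prec1+\sigma^2m$. We choose $C_1$ so that $\|\Phi^t_*\|_{1\to2}\le R$ w.o.p.*
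2. *$\|A\|^2\prec km/r$ and $\|A-\bar A\|^2\prec\gamma k$.*
3. *For nonempty $B$, condition on $(K^i)_{i\in B}$ and $(M^i)_{i\notin B}$. Then the columns of $\Delta^B$ are independent centered Gaussian polynomials. Their covariances $\Theta_j$ satisfy*
$$\|\Theta_j\|\prec\sigma^2,\qquad\operatorname{tr}\Theta_j\prec\Lambda:=\sigma^2rR^2,\qquad\Big\|\sum_j\Theta_j\Big\|\prec\Gamma:=\frac{\sigma^2km}r+\sigma^4d.$$

*Proof.* All columns of $M^i$ and $\bar M$ have norm $\prec1$. Up to the order of the factors,
$$\Theta_j=\mathcal T_t\Big(\bigotimes_{i\in B}K^i\otimes\bigotimes_{i\notin B}M^i_jM_j^{i\top}\Big)\mathcal T_t^\top.$$
So $\|\Theta_j\|\prec\sigma^{2|B|}$. After projection to $q$ dimensions, the trace is $\prec\sigma^{2|B|}m$. With Fact 3.2, this proves item 1.

If $|B|=1$, then $\operatorname{tr}\Theta_j\prec\sigma^2r$. If $|B|\ge2$, write $\Delta_j^B$ as the tensor product of a vector in $\mathbb R^q$ with its last factor. This gives $\operatorname{tr}\Theta_j\prec\sigma^2m\cdot\sigma^2r$ when $t\in B$, and $\operatorname{tr}\Theta_j\prec\sigma^4m$ otherwise. All three bounds are $\prec\Lambda$.

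The norm of $\sum_j\Theta_j$ is at most $\sigma^4d$ if $B=[t]$. Otherwise it is at most $\sigma^2\|\bigodot_{i\notin B}M^i\|^2\prec\sigma^2km/r$, by Fact 3.3. This proves item 3.

Fact 3.3 also bounds $\|A\|$. To bound $A-\bar A$, replace the factors $M^i$ by $\bar M$ one at a time. In each difference, use the column norm for $M^i-\bar M$ and the spectral norm for one other factor, which exists since $t\ge2$. We get $\|A-\bar A\|^2\prec\frac rn\cdot\frac{km}r\prec\gamma k$. ∎

The next lemma is where cleaning is used.

**Lemma 5.3.** *$\|\Psi^t-\Psi_*^t\|^2\prec\sigma^2nR^2\prec\gamma k$.*

*Proof.* We use induction on $t$. Let $\mathcal E=\Phi^{t-1}-\Phi_*^{t-1}$. Then $\|\mathcal E\|^2\prec\sigma^2nR^2$. For $t=2$ this holds because $\mathcal E=J^1$. For $t>2$ it follows from the induction hypothesis and (1). The columns of $\Phi^{t-1}$, and hence of $\mathcal E$, have norm $\prec R$. Now
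$$\Psi^t-\Psi_*^t=\Phi^{t-1}\odot J^t+\mathcal E\odot M^t+\mathcal E\odot N^t.$$
By Fact 3.3, the first two terms have squared norm $\prec\sigma^2nR^2$.

The matrix $\mathcal E$ is independent of the $t$-th view. Given $\mathcal E$ and $K^t$, the third term has independent columns, whose second moments sum to $\mathcal E\mathcal E^\top\otimes K^t$. By Fact 3.1, its squared norm is $\prec\sigma^2\|\mathcal E\|^2+R^2\sigma^2r$. The last inequality of the lemma is (3). ∎

**Lemma 5.4.** *For some $\zeta\prec\sqrt\gamma\,k$, w.o.p.*
$$\tfrac12\bar A\bar A^\top-\zeta I\preceq\Omega_t\preceq2\bar A\bar A^\top+\zeta I.$$

*Proof.* Put $F=\Psi-\Delta$ and $F'=\Psi'-\Delta'$. By Lemmas 5.2 and 5.3, $\|F-\bar A\|^2\prec\gamma k$ and $\|F'-\bar A\|^2\prec\gamma k$. So for every unit vector $z$, the number $\langle F^\top z,F'^\top z\rangle$ lies between $\frac12\|\bar A^\top z\|^2$ and $2\|\bar A^\top z\|^2$, up to an additive error $\prec\gamma k$. It remains to bound
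$$\Psi\Psi'^\top-FF'^\top=\Psi\Delta'^\top+\Delta F'^\top.$$

By symmetry, it suffices to bound $G\Delta'^\top$ for $G\in\{\Psi,F\}$. Facts 3.1 and 3.2 give $\|\Delta\|^2\prec\Gamma+\Lambda$ and $\|\Delta\|_{1\to2}^2\prec\Lambda$. Hence
$$\|G\|^2\prec\frac{km}r+\Gamma+\Lambda,\qquad\|G\|_{1\to2}^2\prec R^2(1+\sigma^2r).$$
The matrix $G$ is independent of the second copy. Apply Fact 3.1 to $\sum_jG_j(\Delta'^B_j)^\top$ for each $B$:
$$\begin{aligned}\|G\Delta'^\top\|^2&\prec\|G\|^2\Lambda+\|G\|_{1\to2}^2\Gamma\\&\prec\frac{km}r\Lambda+\Lambda^2+R^2(1+\sigma^2r)\Gamma\\&\prec k\cdot\sigma^2mR^2+(\sigma^2mR^2)^2+\sigma^4dR^4.\end{aligned}$$
The last line uses $1\le r=O(m)$. By (3) and $m\le n$, it is $\prec\gamma k^2$. ∎

We can now finish the analysis.

*Proof of Theorem 1.2.* Let $\theta_t=\mathcal T_t(\theta^{\otimes t})$, so that $\theta_2=\theta\otimes\theta$ and $\theta_{t+1}=P_t\theta_t\otimes\theta$. Write
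$$\bar A=\theta_t(s^{\circ t})^\top+V.$$
By Theorem 4.1, the columns of $V$ on the support of $v$ have total squared norm $\prec\gamma k$. The other columns have total squared norm at most $d\varepsilon^{2t}\le\gamma^{t-1}km$. By Jensen's inequality, $\|s^{\circ t}\|^2\ge4^{-t}k$.

Let $\ell=q$ if $t<T$, and $\ell=1$ if $t=T$. In both cases $\|V\|_{\mathrm F}^2/\ell\prec\gamma k$. This quantity bounds the square of the $(\ell+1)$-st singular value of $\bar A$. By the upper bound in Lemma 5.4, the $(\ell+1)$-st eigenvalue of $\Omega_t$ is $\prec\sqrt\gamma k$.

Let $z$ be any unit vector orthogonal to the top $\ell$ eigenvectors of $\Omega_t$. The lower bound in Lemma 5.4 gives $\|\bar A^\top z\|^2\prec\sqrt\gamma k$. Restricting $\bar A^\top z$ to the support of $v$ gives
$$\langle z,\theta_t\rangle^2\prec\sqrt\gamma.$$
Since $1\prec\|\theta\|$, induction shows that $1\prec\|\theta_t\|$ for all $t\le T$. It also follows that $\alpha=\langle p,\theta_T\rangle$ satisfies $1\prec|\alpha|$.

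For the last copy of $\Psi^T$,
$$\Psi^\top p=\alpha s^{\circ T}+(V+F-\bar A)^\top p+\Delta^\top p.$$
The middle term has squared norm $\prec\gamma k$. By Lemma 5.2 and Fact 3.2, every entry of $\Delta^\top p$ has square $\prec\sigma^2\prec\gamma$. So the total error on any $2k$ coordinates has squared norm $\prec\gamma k$.

Let $f$ consist of the $k$ largest entries of $\Psi^\top p$. On the union of the supports of $f$ and $s$, it is the best $k$-sparse approximation of $\Psi^\top p$. Hence $\|f/\alpha-s^{\circ T}\|^2\prec\gamma k$. The inequality $|a^{1/T}-b^{1/T}|\le2|a-b|^{1/T}$ and Jensen's inequality give
$$\|(f/\alpha)^{\circ1/T}-s\|^2\prec\gamma^{1/T}k.$$
So one of the candidates is within $o(1)$ of $\pm v/\|v\|$.

Finally, every candidate $z$ is a $k$-sparse unit vector independent of the last batch. Therefore
$$\|Yz\|/\sqrt{\beta n}=|\langle v,z\rangle|+O(\beta^{-1/2}+\varepsilon)+o(1),$$
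and step 4 selects a good candidate. The algorithm uses $O(T^2)$ batches, and all its matrices have dimensions $O(d^2)$. ∎

## 6 Lower Bounds for Low-Degree Polynomials

Let $k\ge\sqrt d$ and $\delta=k/(2d)$, so that $d\delta^2\ge1/4$. Let $b\in\mathbb R^d$ have i.i.d. entries, equal to $\pm\delta^{-1/2}$ with probability $\delta/2$ each and to $0$ otherwise. W.o.p., $v=b/\sqrt d$ satisfies the conditions of Problem 1.1.

All our bounds come from one Hermite calculation, of the kind used in [dKNS20, MW21].

**Lemma 6.1.** *Let $a,a'\in\mathbb R^n$ be i.i.d. and independent of $b$ and $W$. Suppose that $\mathbb E\langle a,a'\rangle^p\le(\delta\kappa)^p$ for all even $p\le D$, where $D\kappa\le\frac12$. Let $\mathbb Q=N(0,1)^{n\times d}$.*

1. *If $\mathbb P$ is the law of $ab^\top+W$, then $\chi^2_{\le D}(\mathbb P\|\mathbb Q)\le\exp(2d\delta^2(D\kappa)^2)-1$.*
2. *If $\|a\|\le1$ and $\mathbb P$ is the law of $ab^\top+(I-aa^\top)^{1/2}W$, then $\chi^2_{\le D}(\mathbb P\|\mathbb Q)\le\exp(2d\delta^2(D\kappa)^4)-1$.*

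*If the common law of $a,a'$ depends on a random parameter and the moment bound holds on average over it, then so do the conclusions.*

*Proof.* Let $h_\alpha$ be the orthonormal Hermite polynomials. Their generating function shows that, given $a$, each column satisfies
$$\mathbb Eh_\alpha(Y_j)=c_\ell\sqrt{\ell!/\alpha!}\;a^\alpha,\qquad\ell=|\alpha|.$$
Here $c_\ell=\mathbb Eb_1^\ell/\sqrt{\ell!}$ in case 1, and $c_\ell=\mathbb Eh_\ell(b_1)$ in case 2. In both cases $c_0=1$ and the odd coefficients vanish. In case 2 also $c_2=0$.

By Parseval's identity and the multinomial theorem,
$$1+\chi^2_{\le D}=\sum_{\ell_1+\dots+\ell_d\le D}\mathbb E\langle a,a'\rangle^{\ell_1+\dots+\ell_d}\prod_jc_{\ell_j}^2\le\Big(\sum_{\ell\le D}c_\ell^2(\delta\kappa)^\ell\Big)^d.$$
The middle expression is linear in the moments, which gives the last claim.

For $\ell\ge2$, the moments of $b_1$ up to order $\ell$ are at most $\delta^{1-\ell/2}$. The absolute values of the coefficients of $h_\ell$ sum to at most $\sqrt{\ell!}$. So $c_\ell^2(\delta\kappa)^\ell\le\delta^2(D\kappa)^\ell$, and we sum the geometric series. ∎

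Since $d\delta^2\ge1/4$, the condition $D\kappa\le\frac12$ holds whenever the exponent in the conclusion tends to zero.

*Proof of Theorem 1.3.* We distinguish which term attains the maximum in $\beta^*$. The first three cases are standard [dKNS20, DKWB24].

*Case $\beta^*=k\rho^2$.* Take $e=-\sqrt\beta uv$ whenever this is allowed, and $e=0$ otherwise. W.o.p. this erases the signal from every sample.

*Case $\beta^*=k/n$.* Take $e=0$ and a flat $v$ with random signs. Even given $u$ and the support, each sign is observed independently at signal-to-noise ratio $O(\beta n/k)=o(1)$. Every estimator then has vanishing correlation.

*Case $\beta^*=\sqrt{d/n}$.* Take $e=0$ and $a=\sqrt{\beta/d}\,u$ with $u\sim N(0,I_n)$. For even $p\le n$ we have $\mathbb E\langle u,u'\rangle^p\le(Cpn)^{p/2}$. So Lemma 6.1(1) applies with $\kappa=C\beta\sqrt{Dn}/k$. Its exponent is $O(D^3\beta^2n/d)=o(1)$.

*Case $(\beta^*)^3=k\rho^2d^{3/2}/n^2$.* Put $r=\lceil\rho^2d/\beta^*\rceil$. From $\beta^*\ge k\rho^2$ and $d\le kn$ we get $r\le n$. From $\beta^*\ge k/n$ we get
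$$\frac{\rho^2d}{\beta^*}=\frac{(\beta^*n)^2}{k\sqrt d}\ge1,$$
so $r\le2\rho^2d/\beta^*$.

Draw $G\sim N(0,1)^{r\times d}$ and a uniform unit vector $\vartheta\in\mathbb R^r$. Let $B=G$ under $\mathbb Q$, and let $B=\vartheta b^\top+(I-\vartheta\vartheta^\top)G$ under $\mathbb P$. Given $B$, the samples are independent copies of
$$y=w+\sqrt{\beta/d}\;B^\top g,\qquad g\sim N(0,I_r).$$

Under $\mathbb P$, this is $\sqrt\beta uv+w+e$, with $u=\langle\vartheta,g\rangle$ and $e=\sqrt{\beta/d}\,G^\top(I-\vartheta\vartheta^\top)g$. Under $\mathbb Q$ it has the form $w+e$. In both cases $\|e\|_\infty^2\prec\beta r/d\le2d^{-\eta}\rho^2$. Truncating $e$ at $\rho$ therefore changes the two laws by $o(1)$ in total variation.

Now reveal the matrix $\Xi\in\mathbb R^{n\times r}$ whose rows are the vectors $g$. It has the same law under $\mathbb P$ and $\mathbb Q$. By Cauchy–Schwarz and the law of total variance, $\chi^2_{\le D}(\mathbb P\|\mathbb Q)$ is at most the average of its value conditional on $\Xi$.

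Let $S=I+\frac\beta d\Xi\Xi^\top$. Given $\Xi$, the matrix $S^{-1/2}Y$ has exactly the two laws of Lemma 6.1(2), with
$$a=\sqrt{\beta/d}\;S^{-1/2}\Xi\vartheta.$$
Here $\langle a,a'\rangle$ is a bilinear form in $\vartheta,\vartheta'$ of norm at most $\frac\beta d\|\Xi\|^2$. For even $p\le D$,
$$\mathbb E\langle a,a'\rangle^p\le\Big(\frac\beta d\Big)^p\,\mathbb E\|\Xi\|^{2p}\,\Big(\frac pr\Big)^{p/2}\le\Big(\frac{C\beta n}d\sqrt{\frac Dr}\Big)^p.$$
So we may take $\kappa=C\frac{\beta n}k\sqrt{D/r}$. The exponent in Lemma 6.1(2) is
$$O\Big(\frac{D^6\beta^4n^4}{k^2dr^2}\Big)=O\big(D^6(\beta/\beta^*)^4\big)=o(1).\qquad∎$$

As usual, this testing bound is evidence against efficient recovery. In the last case $k\le d^{3/4}$ and $r\le2\sqrt d$, so $e$ has variance $o(\beta)$ in every $k$-sparse direction. For $\beta\ge1$, a solution of Problem 1.1 would give a test: truncate $\hat v$ to $k$ entries and measure the variance along it on held-out samples.

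*Proof of Proposition 1.5.* Let $u\sim N(0,I_n)$ be conditioned on $\|u\|^2\le2n$, and put $a=\sqrt{\beta/d}\,u$. Then $\|a\|\le1$. The planted matrix of Lemma 6.1(2) equals $\sqrt\beta uv^\top+W+E$, where
$$E=-\Big(1-\sqrt{1-\|a\|^2}\Big)\frac{uu^\top}{\|u\|^2}W.$$
The entries of $E$ are $\prec\|a\|^2/\sqrt n\le2d^{-\eta}\rho$ in absolute value. We may again take $\kappa=C\beta\sqrt{Dn}/k$. The exponent is $O(D^6\beta^4n^2/(k^2d))=o(1)$. ∎
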